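# Truthfulness in One Line: A Simpler Proof of the Convex Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who cares about the decision its report triggers may misreport under a strictly proper score. For affine protocols and convex operational costs, Anonymous (2027) shows that truth is optimal exactly when it minimizes the attainable operational cost, and gives an equivalent gradient certificate. That proof applies the first-order optimality theorem to two convex programs and then argues uniqueness separately. We obtain the whole theorem from one chain of inequalities, verified from the definitions. The three equivalent conditions say that three members of the chain are nonnegative, and uniqueness is the strictness of its last step. Convexity of the score is never used, so the theorem extends to nonconvex forecaster objectives. For quadratic costs, we also prove the accompanying distortion bounds by adding two inequalities.

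## 1 Introduction

A proper score charges for every false report, but a smooth one charges nothing to first order. It therefore cannot offset a first-order operational gain. If the operational cost is convex, any gain at all implies a first-order gain. These observations suffice to determine when a self-interested forecaster tells the truth.

We use them to reprove the main result of *Forecasts That Move Decisions: Truthfulness vs. Influence* (Anonymous, 2027, Theorem 5.2), which we call the source. In its protocol, a scored report and a bounded request together determine a plan. The theorem identifies the truthful protocols by a condition in which the score weight does not appear.

**Running example.** Let the audit observation be $o\sim\mathcal N(p,1)$, and score a report $q$ by the bounded loss $-\sqrt2\,e^{-(q-o)^2/2}$. The expected regret is $1-e^{-(q-p)^2/4}$. Suppose the plan is $q+w$ with $|w|\le B$, and the forecaster prefers the plan $p+\Delta$. With score weight six, it minimizes

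$$6\bigl(1-e^{-(q-p)^2/4}\bigr)+\tfrac12(q+w-p-\Delta)^2 .$$

The second derivative in $q$ at $q=p+2$ is $1-3/e<0$, so an argument based on convexity of this objective does not apply. The proof below still shows that truth is optimal exactly when $B\ge|\Delta|$.

**Contributions.** First, we prove the convex certificate, including uniqueness and the version for constrained reports, from the single display (5) (Theorem 4.1). No optimality theorem or result of the source is invoked. Second, the steps we remove take hypotheses with them. The score need not be convex, and the equivalence between truthfulness and operational optimality holds for nonsmooth plan costs (Corollary 4.2). Third, we derive the source's quadratic solution and distortion bounds without differentiating a distance function (Theorem 5.1).

## 2 Related Work

**Self-interested experts.** Boutilier (2012) studies experts whose payoff combines a score with a stake in the decision. Lovén & Tarkoma (2026, Lemma 3.1) record that a nonzero gradient of this stake defeats truthfulness under a smooth score, and treat that fact as classical. The equality in (5) is the same observation. The last inequality in (5) is the comparison behind the source's sufficiency result, its Theorem 5.1. The model, the certificate and the quadratic formulas are all due to the source. Its proof is the only earlier proof of the full certificate that we know.

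**Tangent upper bounds.** Majorization–minimization methods use upper bounds that agree with an objective to first order at one point (Razaviyayn et al., 2013; Mairal, 2013). We borrow this viewpoint: the forecaster's objective is such a bound on its operational cost. The closest classical statement is that the fixed points of a proximal map are the minimizers of the underlying convex function. It is proved by shrinking a deviation along a segment, as we do here (see Dossal et al., 2024). Our contribution is to arrange these familiar steps so that one chain gives every assertion of the theorem.

**Projection inequalities.** Adding two variational inequalities is the standard way to prove that projections are firmly nonexpansive (Bauschke & Combettes, 2011). Section 5 applies that device directly to the best truthful request and the equilibrium request.

## 3 Setting: Messages, Plans, and Costs

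### 3.1 The protocol

Fix the forecaster's type $p$ in a convex report set $\mathcal Q\subseteq\mathbb R^d$. Requests lie in a nonempty compact convex set $\mathcal W\subseteq\mathbb R^k$. A message $x=(q,w)$ is *feasible* if it lies in $\mathcal Q\times\mathcal W$. Its plan and its cost to the forecaster are

$$y=Cq+Ew+c,\qquad J(x)=\alpha D(q)+V(y). \tag{1}$$

Here $C,E$ are fixed matrices, $c\in\mathbb R^m$, and $0<\alpha<\infty$. The function $V:\mathbb R^m\to\mathbb R$ is the operational cost. The function $D:\mathcal Q\to\mathbb R$ is the expected score regret, so $D(p)=0$. The source writes these as $V_{\mathrm F}$ and $D_S(p,\cdot)$.

For continuous $V$, the minimum $\underline V(q)=\min_{w\in\mathcal W}V(Cq+Ew+c)$ is attained. The source's operational condition is

$$p\in\arg\min_{q\in\mathcal Q}\underline V(q). \tag{T}$$

Equivalently, some message $(p,w_0)$ minimizes $V(y)$ over all feasible messages. The normal cone of a convex set $\mathcal S$ at $s$ is $N_{\mathcal S}(s)=\{u:u^\top(s'-s)\le0\text{ for all }s'\in\mathcal S\}$.

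### 3.2 The score

We require only that regret is positive away from truth and flat at truth:

$$D(q)>0\quad(q\ne p),\qquad D(q)=o(\|q-p\|)\quad(q\to p). \tag{2}$$

The source assumes that $D$ is differentiable and strictly convex with $\nabla D(p)=0$. This implies (2). Flatness is the meaning of $\nabla D(p)=0$. For $q\ne p$, strict convexity makes $D(p+t(q-p))/t$ strictly increasing on $(0,1]$. Its limit at zero is $0$, so $D(q)>0$.

## 4 A Direct Proof of the Truthfulness Certificate

### 4.1 Convex costs: one chain of inequalities

**Theorem 4.1 (Convex truthfulness certificate).** *Let $D$ satisfy (2), and let $V$ be convex and differentiable. For each $\alpha\in(0,\infty)$, the following are equivalent:*

*(i) some truthful message $(p,w_0)$ minimizes $J$ over all feasible messages;*

*(ii) Condition (T) holds;*

*(iii) for some $w_0\in\mathcal W$, the plan $y_0=Cp+Ew_0+c$ satisfies*

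$$-C^\top\nabla V(y_0)\in N_{\mathcal Q}(p),\qquad -E^\top\nabla V(y_0)\in N_{\mathcal W}(w_0). \tag{3}$$

*When they hold, $p$ is the only optimal report.*

For $\mathcal Q=\mathbb R^d$, the first inclusion reads $C^\top\nabla V(y_0)=0$, which gives the source's Theorem 5.2. General $\mathcal Q$ covers the boundary version stated after that theorem.

*Proof.* Fix a truthful message $x_0=(p,w_0)$ with plan $y_0$. Let $x=(q,w)$ be any feasible message, with plan $y$, so that

$$y-y_0=C(q-p)+E(w-w_0). \tag{4}$$

Then

$$\lim_{t\downarrow0}\frac{J(x_0+t(x-x_0))-J(x_0)}{t}
=\underbrace{\nabla V(y_0)^\top(y-y_0)}_{\text{(iii)}}
\le\underbrace{V(y)-V(y_0)}_{\text{(ii)}}
\le\underbrace{J(x)-J(x_0)}_{\text{(i)}}. \tag{5}$$

The equality holds because the score contributes $o(t)$. The first inequality is the convexity bound $V(y_0+t(y-y_0))-V(y_0)\le t\,[V(y)-V(y_0)]$, divided by $t$, in the limit. The second has slack $\alpha D(q)$, which is positive unless $q=p$.

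Each condition says that, for some $w_0$, the member bearing its label is nonnegative for all feasible $x$. For (iii), use (4): taking $w=w_0$ or $q=p$ gives the two inequalities that define (3), and adding them gives the converse.

Nonnegativity for all feasible $x$ passes from left to right along (5). It also passes from the last member to the first, because $x_0+t(x-x_0)$ is feasible for $0<t\le1$. So the three conditions are equivalent. When they hold, the last member is positive whenever $q\ne p$. $\square$

The same request $w_0$ witnesses all three conditions. In the running example, (3) reduces to $V'(y_0)=0$, that is, $w_0=\Delta$. This request is feasible exactly when $B\ge|\Delta|$.

### 4.2 What the argument removes

The source's proof is brief because it quotes the first-order optimality theorem for convex programs. It notes that $J$ is convex and applies both directions of that theorem to $J$. It applies both directions again to the operational cost. Finally, it uses strict convexity to exclude a second optimal report.

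| Ingredient | Source's proof | Proof above |
|---|---|---|
| Convexity of the joint objective | used | not used |
| A minimizer is stationary | quoted, for two programs | one limit, for $J$ only |
| A stationary point is a minimizer | quoted, for two programs | one tangent inequality, for $V$ only |
| Uniqueness of the report | separate strict-convexity argument | slack in the last inequality |
| Hypothesis on the regret | differentiable, strictly convex, flat at $p$ | positive off $p$, flat at $p$ |

The sufficiency step for $J$ is the one that needs a convex score. The chain avoids it by passing through $V$, which lies below $J$. The running example shows that this is a real change of argument, since the first step of the source's proof is false there.

### 4.3 Nonsmooth costs and necessity of the hypotheses

Deleting the gradient from (5) covers kinked costs, such as piecewise linear holding and shortage charges.

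**Corollary 4.2 (Nonsmooth plan costs).** *Let $D$ satisfy (2), and let $V:\mathbb R^m\to\mathbb R$ be convex. Then (i) and (ii) are equivalent, and they imply that $p$ is the only optimal report.*

*Proof.* A finite convex function on $\mathbb R^m$ is continuous, so (T) is defined as before. By convexity of $V$ and flatness of $D$, the difference quotient in (5) has upper limit at most $V(y)-V(y_0)$. Thus (5) holds with $\limsup$ in place of $\lim$ and with its second member deleted. The last paragraph of the proof of Theorem 4.1 applies to the remaining members. $\square$

Each link of (5) uses one hypothesis, and none of these can be dropped. Take $p=0$, $\mathcal Q=\mathbb R$, $y=q$ and $\alpha=1$.

- **Flatness.** If $D(q)=|q|$ and $V(y)=y/2$, then (i) holds while (ii) and (iii) fail.
- **Convexity of $V$.** If $D(q)=q^2$ and $V(y)=-y^2/2$, then (i) and (iii) hold while (ii) fails.
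- **Positivity.** If $D=V=0$, then all three conditions hold, but every report is optimal.

## 5 Quadratic Costs: Equilibrium and Distortion

The source also measures the distortion when the certificate fails (its Theorem 5.3). Its proof uses the matrix inversion lemma, differentiability of squared distance to a convex set, nonexpansiveness of the projection residual, and strong convexity of a reduced objective. Comparing two requests directly avoids these tools.

Let $\mathcal Q=\mathbb R^d$, write $\|u\|_H^2=u^\top Hu$, and take

$$J=\tfrac12\|q-p\|_{H_q}^2+\tfrac12\|y-y_{\mathrm F}\|_{H_y}^2,$$

where $H_q,H_y$ are symmetric positive definite and $y_{\mathrm F}$ is the preferred plan. Put

$$g=y_{\mathrm F}-Cp-c,\qquad K=H_q+C^\top H_yC,\qquad M=(H_y^{-1}+CH_q^{-1}C^\top)^{-1}.$$

Let $t_0$ be the point of $E\mathcal W$ nearest to $g$ in the $H_y$ norm, and set $h=C^\top H_y(g-t_0)$. Let $\kappa$ be the squared spectral norm of $A=H_y^{1/2}CH_q^{-1/2}$.

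**Theorem 5.1 (Quadratic equilibrium and distortion).** *There is exactly one optimal report and one optimal plan. The optimal messages are those with*

$$w^\star\in\arg\min_{w\in\mathcal W}\|g-Ew\|_M^2,\qquad q^\star-p=K^{-1}C^\top H_y(g-Ew^\star), \tag{6}$$

*and they satisfy*

$$\frac{\|h\|_{H_q^{-1}}}{1+\kappa}\le\|q^\star-p\|_{H_q}\le\|h\|_{H_q^{-1}}. \tag{7}$$

*Consequently, the conditions $q^\star=p$, $h=0$ and $C^\top H_y(g-Ew^\star)=0$ are equivalent. If $C$ has full row rank, they are also equivalent to $g\in E\mathcal W$.*

*Proof.* Set $z=H_q^{1/2}(q-p)$, $r=H_y^{1/2}(g-Ew)$ and $e=r-Az$. Then $2J=\|z\|^2+\|e\|^2$, where $z$ is free and $r$ ranges over a compact convex set $\mathcal R$.

For fixed $r$, the unique best $z$ solves $z=A^\top e$. Hence $r=(I+AA^\top)e$, and

$$z=(I+A^\top A)^{-1}A^\top r,\qquad 2J=r^\top(I+AA^\top)^{-1}r .$$

These formulas give (6), because $I+A^\top A=H_q^{-1/2}KH_q^{-1/2}$ and $I+AA^\top=H_y^{1/2}M^{-1}H_y^{1/2}$. The positive definite form in $r$ has exactly one minimizer on $\mathcal R$. It determines $z$ and $e$, and therefore the report and plan.

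Now let $z,r,e$ take their optimal values. The shortest vector in $\mathcal R$ is $r_0=H_y^{1/2}(g-t_0)$. Put $b=A^\top r_0=H_q^{-1/2}h$. Moving $r$ toward $r_0$ with $z$ fixed cannot shorten $e$, and moving $r_0$ toward $r$ cannot shorten $r_0$. Therefore

$$e^\top(r_0-r)\ge0,\qquad r_0^\top(r-r_0)\ge0 .$$

Add these inequalities and write $u=r_0-e$. Since $r-r_0=Az-u$ and $A^\top u=b-z$, we get

$$\|u\|^2\le z^\top(b-z). \tag{8}$$

The right side is thus nonnegative, so $\|z\|\le\|b\|$ by Cauchy–Schwarz. Also,

$$\|b-z\|^2\le\kappa\|u\|^2\le\kappa\|z\|\,\|b-z\|,$$

so $\|b\|\le\|z\|+\|b-z\|\le(1+\kappa)\|z\|$. This proves (7).

The equivalences follow from (6) and (7). If $C$ has full row rank, then $C^\top H_y$ is injective, so $h=0$ means $g=t_0$. $\square$

**Limitations.** The original proof of the certificate was already short. Our gain is that the complete argument has fewer steps, quotes no optimality theorem and needs weaker hypotheses. We take the objective (1) as given, as the source's theorem does. Whether it describes a particular institution depends on the source's routing and audit assumptions.

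## 6 Conclusion

The operational cost lies above its tangent and below the forecaster's objective, and all three agree to first order at a truthful message. If that message minimizes one of them, it minimizes all three. This is the entire convex truthfulness certificate, and it explains why neither the weight nor the curvature of a smooth strictly proper score affects whether truth is optimal.

## References

Anonymous. Forecasts that move decisions: Truthfulness vs. influence. Under review, *International Conference on Learning Representations*, 2027.

Heinz H. Bauschke and Patrick L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

Craig Boutilier. Eliciting forecasts from self-interested experts: Scoring rules for decision makers. In *International Conference on Autonomous Agents and Multiagent Systems*, 2012. arXiv:1106.2489.

Charles Dossal, Samuel Hurault, and Nicolas Papadakis. Optimization with first order algorithms. *arXiv preprint*, 2024. arXiv:2410.19506.

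Lauri Lovén and Sasu Tarkoma. The endogeneity of miscalibration: Impossibility and escape in scored reporting. *arXiv preprint*, 2026. arXiv:2605.07671.

Julien Mairal. Optimization with first-order surrogate functions. In *International Conference on Machine Learning*, 2013. arXiv:1305.3120.

Meisam Razaviyayn, Mingyi Hong, and Zhi-Quan Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 2013. arXiv:1209.2385.
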